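# Closed-Form Estimation for Recursive Probabilistic Constraint Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baum's re-estimation technique rests on the fact that the complete-data maximum likelihood estimate of a stochastic context-free grammar is a rational function of the observed counts. We ask which log-linear models on infinite sets of proof trees have such a closed form. The closed-form models we consider have $d$ count-valued properties and give positive weight to every count vector.

We exhibit closed-form models that no weighted context-free grammar generates. We then show that closed form is a flexible property. Every log-linear model in which the zero vector and the $d$ unit vectors occur as count vectors is a limit in total variation of closed-form models with the same properties, for all parameter values below a model-dependent threshold. Approximation is impossible beyond a complex zero of the partition function. For a single property we determine the threshold exactly. It is the radius of the largest disc on which the partition series converges, has no zero, and has an injective mean.

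## 1 Introduction

Riezler (1997) traced the difficulty of training probabilistic constraint logic programs to the failure of Baum's maximization technique (Baum 1972). In a stochastic context-free grammar, rule probabilities are estimated by relative frequencies (Chi and Geman 1998), and incomplete data are handled by inserting expected counts into the same formula. When constraints make derivations fail, relative frequencies need not maximize the likelihood (Abney 1997). Riezler therefore turned to log-linear models on the countably infinite set of proof trees, and replaced the exact maximization step by iterative scaling.

Relative frequencies are not the only possible formula, however. This leaves two questions.

1. Can a model that is not context-free have a maximum likelihood estimate which is a rational function of the counts?
2. If so, how much of the class of log-linear models do such models cover?

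For finite sets of outcomes these questions have been studied in algebraic statistics. Kapranov (1991) and Huh (2014) showed that a rational estimator is a product of powers of linear forms; see also Duarte, Marigliano, and Sturmfels (2021). The finite log-linear models with such an estimator are very special in the cases that have been classified. With one property they are the binomial models (García-Puente and Sottile 2010). With two they are supported on certain triangles, rectangles and trapezoids (Graf von Bothmer, Ranestad, and Sottile 2010). Families with more properties are studied by Clarke and Cox (2020), Davies et al. (2023) and Duarte et al. (2026).

These results do not cover recursive programs, and to our knowledge the countable case has not been described. We show that it behaves quite differently.

- There are explicit closed-form models which are not context-free, however rule weights are tied (Theorem 3).
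- For every $d$, each model in which the zero vector and the unit vectors occur as count vectors is a limit of closed-form models, for all sufficiently small parameter values (Theorem 8). The estimator of each approximating model is exact for *every* sample with positive average counts.
- Complex zeros of the partition function and non-injectivity of the mean obstruct approximation (Theorem 4). For one property there is no other obstruction (Theorem 11).

It is easy to approximate an estimator by a rational function. The difficulty is to make that function the exact estimator of a probability model, since it determines infinitely many weights and all of them must be positive.

Section 2 fixes the definitions. Section 3 answers question 1. Section 4 derives the obstructions. Section 5 develops a method for constructing closed-form models, and Section 6 applies it to question 2. Section 7 states what remains open.

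## 2 Log-linear Models and Closed-Form Estimators

Let $\Omega$ be a countable set of proof trees, $\nu:\Omega\to\mathbb N^d$ a vector of property functions, and $p_0>0$ an initial weighting, not necessarily normalized. In the parameters $x_i=e^{\lambda_i}$ the log-linear model is
$$p_x(\omega)=\frac{p_0(\omega)x^{\nu(\omega)}}{Z(x)},\qquad Z(x)=\sum_{a\in\mathbb N^d}c_ax^a,\qquad c_a=\sum_{\nu(\omega)=a}p_0(\omega).$$
We always assume that the **partition series** $Z$ converges near the origin. The expectation of $\nu$ is the **mean map** $\mu_i(x)=x_i\partial_i\log Z(x)$, which we also consider at complex $x$.

For $z\in\mathbb C^d$ we write $z_\#=\sum_i z_i$, $\|z\|=\max_i|z_i|$ and $|z|=(|z_1|,\dots,|z_d|)$. The unit vectors are $\mathbf e_i$. A holomorphic function is *real* if it commutes with complex conjugation.

**Definition 1 (closed form).** A partition series has *closed form* if $c_a>0$ for all $a\in\mathbb N^d$ and there are rational functions $X=(X_1,\dots,X_d)$ and $\zeta$ with the following property. For every $m\in(0,\infty)^d$, the point $X(m)$ is positive, lies in the interior of the domain of convergence, and satisfies
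$$\mu(X(m))=m,\qquad Z(X(m))=\zeta(m).$$

The complete-data log-likelihood is strictly concave in $\lambda$. So for a sample with average count vector $m$, the maximum likelihood estimate is $p_0(\omega)X(m)^{\nu(\omega)}/\zeta(m)$.

For incomplete data, let $\bar m$ be the corpus average of the conditional expectations of $\nu$ given the queries. If $\bar m$ is positive, then $x\mapsto X(\bar m)$ is an exact EM step (Dempster, Laird, and Rubin 1977). This is Baum's transformation with $X$ in place of relative frequencies.

**Definition 2 (approximability).** Let $x$ be positive with $Z(x)<\infty$. The series $Z$ is *approximable at $x$* if the distribution $(c_ax^a/Z(x))_a$ is a limit in total variation of the corresponding distributions of closed-form series.

Rescaling the variables preserves closed form, so nothing is lost by using the same $x$ throughout. To pass from $Z$ to an approximating series, one rescales $p_0$ on each class $\{\nu=a\}$ and adds a tree for each count vector that did not occur. The distance between the distributions on trees then equals the distance between the distributions of $\nu$.

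Proposition 1 is the theorem of Kapranov and Huh, whose argument does not need finiteness.

**Proposition 1.** *If $Z$ has closed form, there are constants $\kappa_i$ and non-constant integer affine forms $b_j=b_{j0}+\sum_i b_{ji}m_i$, without zeros in $(0,\infty)^d$, such that*
$$X_i=\kappa_i\prod_jb_j^{\,b_{ji}},\qquad \zeta=\kappa_0\prod_jb_j^{-b_{j0}}.$$

*Proof.* We have $d\log\zeta=\sum_i m_i\,d\log X_i$. Suppose an irreducible polynomial $g$ occurs with exponent $-b_0$ in $\zeta$ and $b_i$ in $X_i$, not all zero. Taking residues shows that $b_0+\sum_i b_im_i$ vanishes on $g=0$. Hence $g$ is a multiple of this form. The form has no zero in the open orthant, because $X$ is finite and positive there. ∎

Closed-form models do not depend on an artificial choice of $p_0$. After rescaling, $X$ and $\zeta$ have rational coefficients. They are regular at $0$, since $\mu$ is invertible there. After a further rescaling of $m$ and $x$, the map $X$ is the identity plus higher terms with integer coefficients, and $\zeta/\zeta(0)$ has integer coefficients. Then the $c_a/c_0$ are computable positive integers, bounded by $C^{a_\#}$ for some integer $C$.

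Now take a program that generates all words over $C$ letters per property, with a decidable constraint accepting the first $c_a/c_0$ words of count vector $a$. It realizes the model with $p_0$ constant.

## 3 Baum's Maximization Technique beyond Context-Freeness

Call $Z$ *context-free* if it is the partition series of a finite context-free grammar with positive rule weights, in which each rule contributes a fixed vector in $\mathbb N^d$ to $\nu$. This allows arbitrary tying of parameters.

Proposition 2 is a weak form of the singularity theorem of Banderier and Drmota (2015). We include a short proof.

**Proposition 2.** *Let $Z$ be a context-free series in one variable with radius of convergence $r\in(0,\infty)$ and $Z(r)<\infty$. Then $Z(r)-Z(x)\ge c\sqrt{r-x}$ for some $c>0$ and all $x<r$ close to $r$.*

*Proof.* Delete useless nonterminals, and replace those with constant series by their values. The remaining series satisfy a polynomial system $y=P(x,y)$ with nonnegative coefficients. Each of them, multiplied by a suitable positive monomial, is coefficientwise at most $Z$. Hence $y(r)$ is finite, and $\delta=y(r)-y(x)$ satisfies $Z(r)-Z(x)\ge c\|\delta\|$.

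Let $J=\partial P/\partial y$ at $(r,y(r))$. If $I-J$ were invertible, $y$ would be analytic at $r$, contrary to Pringsheim's theorem. So $J$ has a nonnegative left eigenvector $\xi$ with eigenvalue at least $1$. The support of $\xi$ is closed under passing to descendants, and its series are not constant. Therefore $\xi\cdot\partial_xP>0$. With $t=r-x$, Taylor's formula gives
$$\delta=J\delta+t\,\partial_xP+O(\|\delta\|^2+t^2).$$
Multiplying by $\xi$ yields $t=O(\|\delta\|^2+t^2)$. ∎

Theorem 3 answers question 1. The positivity argument is the known one for polynomial variance functions (Bar-Lev 1987; Letac and Mora 1990). The point is that equally spaced roots give a closed form.

**Theorem 3.** *For each $k\ge1$ there is a closed-form series $Z$ in one variable with*
$$X(m)=\prod_{j=0}^k(m+j)^{(-1)^j\binom kj},\qquad \zeta(m)=\prod_{j=1}^k\Big(1+\frac mj\Big)^{-(-1)^jj\binom kj}.$$
*For every $d$, the series $Z(x_\#)$ in $d$ variables has closed form. For $k\ge3$ it is not context-free.*

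*Proof.* Partial fractions give $X'/X=1/V$ and $\zeta'/\zeta=m/V$, where
$$V(m)=m\prod_{j=1}^k(1+m/j).$$
So $X$ increases from $0$ to $1$ on $[0,\infty)$, with positive derivative. Its inverse $\mu(x)=\sum_{n\ge1}\mu_nx^n$ has $\mu_1>0$ and satisfies $x\mu'=V(\mu)$. Thus $(n-1)\mu_n$ is the coefficient of $x^n$ in $V(\mu)-\mu$, and all $\mu_n$ are positive by induction.

Since $\mu$ is analytic and unbounded on $[0,1)$, its radius of convergence is $1$. The series $Z=\exp(\sum_n\mu_nx^n/n)$ therefore has closed form. The estimator for $Z(x_\#)$ is $X(m_\#)m_i/m_\#$.

For $k\ge2$ and $m\to\infty$ we have $1-X(m)\asymp m^{-k}$ and $\zeta(\infty)-\zeta(m)\asymp m^{1-k}$. Hence
$$Z(1)-Z(x)\asymp(1-x)^{1-1/k}.$$
By Proposition 2, $Z$ is not context-free for $k\ge3$. Setting all variables equal to $x/d$ gives the same conclusion for $Z(x_\#)$. ∎

The case $k=1$ is the geometric model of a regular grammar, and $k=2$ is a context-free model of binary trees. For $k=3$, a sample of $N$ trees containing the property $n$ times in total gives the estimate
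$$\hat x=\frac{n\,(n+2N)^3}{(n+N)^3\,(n+3N)}.$$

## 4 Obstructions to Closed Form

**Theorem 4.** *Let $Z$ be approximable at $x^0$. Then $Z$ has no zero in the polydisc $\{|x_i|<x^0_i \text{ for all } i\}$. Moreover, $\mu$ is injective on the set of points of this polydisc at which its Jacobian is nonsingular.*

*Proof.* We first show that a closed-form series has no zero in its open domain of convergence. By Proposition 1,
$$Z(x)=\kappa\prod_jb_j(\mu(x))^{n_j}.\tag{1}$$
Here the $n_j$ are integers, the $b_j$ are non-constant affine forms with nonnegative coefficients and positive constant term, and $\kappa\prod_j b_j^{n_j}\ge c_0$ on the orthant. Such a representation persists when a variable is set to zero. We prove by induction on $d$ that it excludes zeros. The case $d=0$ is trivial.

Letting $m=(t,\dots,t)$ with $t\to\infty$ shows that $\sum_j n_j\ge0$. Suppose $E$ is a component of the zero set of $Z$. With $D_j=\sum_ib_{ji}x_i\partial_i$, the function $b_j(\mu)=b_{j0}+D_jZ/Z$ has at most a simple pole along $E$. If all these functions had poles there, then by (1) the order of $Z$ along $E$ would be $-\sum_j n_j\le0$. So one of them has no pole, and the corresponding $D_j$ is tangent to $E$.

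Start at a general point of $E$ and follow the flow $x_i\mapsto e^{-tb_{ji}}x_i$ for $t\ge0$. It stays in the domain of convergence, and $Z$ vanishes along it. Its limit is a zero of $Z$ with a vanishing coordinate. This contradicts the induction hypothesis.

Now let closed-form series $Z_k$ approximate $Z$ at $x^0$. After normalization they converge uniformly on the polydisc. By Hurwitz's theorem $Z$ has no zero there, so the mean maps $\mu_k$ converge locally uniformly to $\mu$.

Suppose $\mu$ takes the same value at two distinct nonsingular points. For large $k$, an open set of values is then taken by $\mu_k$ in each of two disjoint neighbourhoods. But by analytic continuation, $X_k(\mu_k(x))=x$ wherever the estimator $X_k$ is regular at $\mu_k(x)$. This is a contradiction. ∎

## 5 Constructing Closed-Form Models

The construction has three steps. We give the model a light tail with a square-root singularity, so that every mean vector is attained. We approximate the resulting estimator by a rational one, uniformly up to infinite means. Finally we show that the weights stay positive.

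### 5.1 Rational Estimators

Fix a rational $\alpha>0$. Introduce a homogenizing variable $s$, to be set to $1$, and put
$$\ell=\alpha s+m_\#,\qquad w=m/\ell .$$
Infinite means correspond to the hyperplane $w_\#=1$. For a holomorphic function $h(w)$ let
$$G=\sum_im_i\log w_i+\ell\,h(w).$$
Define $X^h_i=\exp(\partial G/\partial m_i)$ and $\zeta^h=\exp(-\partial G/\partial s)$. Explicitly,
$$X_i^h=w_i\exp(1-w_\#+h+\partial_ih-w\cdot\nabla h),\qquad \zeta^h=\exp\big(\alpha(w_\#-h+w\cdot\nabla h)\big).$$
These functions are holomorphic wherever $h$ is. Since $G$ is homogeneous of degree one, Euler's relation gives
$$(1-w_\#)\,d\log\zeta^h=\alpha\sum_iw_i\,d\log X_i^h.\tag{2}$$

Conversely, let $Z$ have positive coefficients. Then $w=\mu/(\alpha+\mu_\#)$ is a coordinate system near $x=0$, and
$$h=\sum_iw_i\log(x_i/w_i)-\alpha^{-1}(1-w_\#)\log Z\tag{3}$$
is a real holomorphic germ at $w=0$. For this germ $G=\sum_i m_i\log x_i-s\log Z$, so that $X^h=x$ and $\zeta^h=Z$.

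Lemma 5 shows that rational estimators are dense.

**Lemma 5.** *For every real polynomial $h$ there are real functions $h_k$, holomorphic on balls exhausting $\mathbb C^d$ and converging locally uniformly to $h$, such that $X^{h_k}$ and $\zeta^{h_k}$ are rational.*

*Proof.* Suppose $G$ is a real linear form plus a sum of terms $n\,b\log b$, where $n$ is an integer and $b$ is an integer linear form in $(s,m)$. Then the exponentials of its partial derivatives are rational. It suffices to approximate $G$ by such sums.

Put $L=N\ell$, where $N$ and $N\alpha$ are integers and $N\to\infty$. All error terms below are holomorphic functions of $w$, estimated locally uniformly. First,
$$m_i\log m_i+(L-m_i)\log(L-m_i)-L\log L=m_i\log w_i-(1+\log N)m_i+\ell\,O(1/N).$$
This produces the first part of $G$, up to a linear form.

Next let $\beta$ be an integer linear form in $m$, and let $n\ge2$. Expanding $(1+t)\log(1+t)$ at $t=0$ gives
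$$\sum_{j=0}^n(-1)^j\binom nj(L+j\beta)\log(L+j\beta)=\ell N^{1-n}\big((n-2)!\,\beta(w)^n+O(1/N)\big).$$
Multiplying by a suitable integer of size $O(N^{n-1})$, we obtain in the limit any real multiple of $\ell\,\beta(w)^n$. The powers $\beta(w)^n$ span the homogeneous polynomials of degree $n$. The affine part of $h$ contributes a linear form to $G$. ∎

### 5.2 Positive Weights

Let $\eta>0$ be a small constant depending only on $d$. Let $u$ be real and holomorphic on $\|x\|<4$, with
$$u(0)=0,\qquad |u(x)-x_\#|\le\eta.\tag{4}$$
Put
$$\mathcal D=\{x:\|x\|\le2,\ u(|x|)\le1\},\qquad \Gamma=\{x\in[0,2]^d:u(x)=1\}.$$
The interior of $\mathcal D$ contains the polydisc $\|x\|\le1/(2d)$.

Expand $u$ at $|x|$ and use $\big|x_i-|x_i|\big|^2=2|x_i|(|x_i|-\operatorname{Re}x_i)$. On $\mathcal D$ this gives
$$\operatorname{Re}u(x)\le u(|x|)-\tfrac12\sum_i(|x_i|-\operatorname{Re}x_i).$$
Hence $\operatorname{Re}u<1$ on $\mathcal D\setminus\Gamma$. The principal root $\tau=\sqrt{1-u}$ satisfies $|\arg\tau|\le\pi/4$ and $|\tau|\le2$ on $\mathcal D$.

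Lemma 6 shows that a square-root singularity along $\Gamma$ makes positivity stable. The argument is related to the saddle-point method of De Angelis (2003). It has to be uniform up to the faces of the orthant.

**Lemma 6.** *Let $f_k$ be real holomorphic functions with the following properties.*

1. *Every compact subset of $\mathcal D\setminus\Gamma$ has a neighbourhood on which $f_k$ is defined for large $k$ and converges uniformly to $f$.*
2. *On a fixed neighbourhood of $\Gamma$ there are real holomorphic functions $A_k,B_k,u_k$, converging uniformly to $A,B,u$, such that $f_k=A_k-B_k\sqrt{1-u_k}$ where $\operatorname{Re}u_k<1$. Moreover $B>0$ on $\Gamma$.*

*If all non-constant Taylor coefficients of $f$ are positive, then the same holds for $f_k$ when $k$ is large.*

*Proof.* Each coefficient converges by property 1. It suffices to find $n_0$ and $k_0$ such that the coefficient $f_{k,a}$ is positive whenever $n=a_\#\ge n_0$ and $k\ge k_0$.

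*Choice of a torus.* Near $\Gamma$ define $\rho_k$, homogeneous of degree one, by $u_k(x/\rho_k(x))=1$. For large $k$ its first derivatives are $1+O(\eta)$ and its second derivatives are $O(\eta)$. Throughout the proof, constants in $O(\eta)$ depend only on $d$.

Let $\Gamma_k=\{x\ge0:\rho_k(x)=1\}$. The map $x\mapsto(x_i\partial_i\rho_k)_i$ sends $\Gamma_k$ to the standard simplex and preserves faces, so it is onto. Choose $x^0\in\Gamma_k$ with image $q=a/n$. Then $q_i/2\le x^0_i\le2q_i$. Renumber so that $q_1\ge1/d$, and put $y_i=x_i^0e^{\mathrm i\theta_i}$ with $\theta_1=0$.

Let $f_k^{[n]}$ be the homogeneous part of degree $n$. Then $f_{k,a}(x^0)^a$ is the average of $f_k^{[n]}(y)e^{-\mathrm ia\cdot\theta}$ over $\theta_2,\dots,\theta_d\in[-\pi,\pi]$. We split the average according to a small $\delta>0$.

*The range $\|y-x^0\|\ge\delta$.* As $k\to\infty$, the points $ty$ with $|t|\le1$ accumulate only on a compact subset of $\mathcal D\setminus\Gamma$. Indeed, a limit point in $\Gamma$ would force $t=1$ and $y=x^0$. So $t\mapsto f_k(ty)$ is holomorphic and uniformly bounded on a fixed disc of radius greater than $1$. Hence $f_k^{[n]}(y)$ is exponentially small in $n$, uniformly for large $k$.

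*The range $\|y-x^0\|<\delta$.* Put $y'=y/\rho_k(y)$. For small $\delta$, the function $t\mapsto f_k(ty')$ extends boundedly to a fixed disc $|t|<1+c$ slit along $[1,1+c)$. On a fixed neighbourhood of $t=1$ it equals $\hat A(t)-\hat B(t)\sqrt{1-t}$, with $\hat A,\hat B$ holomorphic and uniformly bounded. Here
$$\hat B(1)=b_k(y):=B_k(y')\sqrt{y'\cdot\nabla u_k(y')}.$$
By singularity analysis (Flajolet and Sedgewick 2009, Chapter VI), such a function has $n$-th coefficient $n^{-3/2}(\hat B(1)/(2\sqrt\pi)+O(1/n))$. The constant depends only on the domains and bounds. Since $b_k(x^0)$ is bounded below by a positive constant,
$$f_k^{[n]}(y)=\frac{b_k(x^0)}{2\sqrt\pi\,n^{3/2}}\;\rho_k(y)^n\,\big(1+O(\delta+1/n)\big).$$

*Comparison with a multinomial.* Put $\chi=\sum_i q_ie^{\mathrm i\theta_i}$ and $Q=\sum_{i\ge2}q_i\theta_i^2$. Because $q_1\ge1/d$, we have $|\chi|\le e^{-2cQ}$ with $c=c(d)>0$. Taylor's formula at $x^0$ gives $|\rho_k(y)-\chi|\le O(\eta)Q$. For small $\eta$ it follows that
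$$|\rho_k(y)|\le e^{-cQ},\qquad |\rho_k(y)^n-\chi^n|\le O(\eta)\,nQe^{-cnQ}.$$

Let $I=\prod_{i\ge2}(1+a_i)^{-1/2}$. The averages of $e^{-cnQ}$ and $nQe^{-cnQ}$ are at most $C(d)I$. The average of $\chi^ne^{-\mathrm ia\cdot\theta}$ over all $\theta$ is
$$M=n!\prod_i\frac{q_i^{a_i}}{a_i!},$$
and $M\ge c'(d)I$ by Stirling's formula. In the first range $Q\ge\delta^2/4$, so that range contributes exponentially little to $M$. Altogether,
$$f_{k,a}(x^0)^a=\frac{b_k(x^0)}{2\sqrt\pi\,n^{3/2}}\Big(M+I\,O(\eta)+I\,O(\delta+1/n)\Big)+O(e^{-c''n}).$$
Since $I\ge(1+n)^{-d}$, this is positive if we choose first $\eta$, then $\delta$, then $k_0$ and $n_0$. ∎

All non-constant coefficients of $1-\sqrt{1-x_\#}$ are positive. Apply Lemma 6 to sequences $u_k\to x_\#$. It follows that, after decreasing $\eta$, all non-constant coefficients of $1-\sqrt{1-u}$ are positive for every $u$ satisfying (4). We fix such an $\eta$.

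### 5.3 The Combined Construction

Let $Z=e^K$ be a partition series with $K$ real and holomorphic near $\mathcal D$. For $\varepsilon>0$ put
$$\tilde Z=Z\,e^{2\varepsilon(1-\tau)},\qquad \tau=\sqrt{1-u}.$$
All coefficients of $\tilde Z$ are positive. Its mean map is $\mu+\varepsilon v/\tau$, where $v_i=x_i\partial_iu$. The corresponding coordinate is
$$w=\frac{\tau\mu+\varepsilon v}{\alpha\tau+(\tau\mu+\varepsilon v)_\#}.\tag{5}$$
We regard $w$ as a function on the smooth hypersurface $Y=\{(x,\tau):u(x)+\tau^2=1\}$. Let $Y_0\subset Y$ be the graph of the principal root over $\mathcal D$. It is compact and connected.

We use the Oka–Weil theorem (Hörmander 1990, Section 2.7): a function holomorphic near a polynomially convex compact set is a uniform limit of polynomials on some neighbourhood of that set.

**Proposition 7.** *Suppose that $w$ is holomorphic near $Y_0$. Suppose also that the germ $h$ attached to $\tilde Z$ by (3) extends holomorphically to a neighbourhood of a polynomially convex compact set $W\supset w(Y_0)$. Then $\tilde Z$ is a limit of closed-form series, locally uniformly in the interior of $\mathcal D$.*

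*Proof.* By analytic continuation, $X^h\circ w=x$ and $\zeta^h\circ w=\tilde Z$ near $Y_0$. The function $h$ is a uniform limit of polynomials near $w(Y_0)$, and by symmetry these can be taken real. By Lemma 5 there are $h_k\to h$ near $w(Y_0)$ for which $X_k=X^{h_k}$ and $\zeta_k=\zeta^{h_k}$ are rational.

*Inverting $X_k$.* Since $\partial_1u$ is close to $1$, the hypersurface $Y$ is a graph over $(x_2,\dots,x_d,\tau)$ near $Y_0$. So functions on $Y$ near $Y_0$ extend to a neighbourhood of $Y_0$ in $\mathbb C^{d+1}$. Extend $X_k\circ w-x$ in this way to a map $r_k$, and put
$$\Phi_k(x,\tau)=(x+r_k(x,\tau),\tau).$$
These maps tend to the identity. Hence they are invertible near $Y_0$, and $\Phi_k(Y)$ is there the zero set of a real function $F_k\to u+\tau^2-1$.

Over a neighbourhood of a compact subset of $\mathcal D\setminus\Gamma$, the equation $F_k=0$ has a holomorphic solution $\tau_k(x)\to\sqrt{1-u(x)}$. Over a fixed neighbourhood of $\Gamma$ it has exactly two small roots. They can be written as $g_k\pm\sqrt{1-u_k}$ with real holomorphic $g_k\to0$ and $u_k\to u$. The plus sign continues $\tau_k$. Define
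$$w_k(x)=w\big(\Phi_k^{-1}(x,\tau_k(x))\big),\qquad Z_k(x)=\zeta_k(w_k(x)).$$
Then $X_k(w_k(x))=x$.

*Positivity.* The functions $Z_k$ have property 1 of Lemma 6, with limit $\tilde Z$. Near $\Gamma$, split $\zeta_k\circ w\circ\Phi_k^{-1}$ into its even and odd parts in $\tau-g_k$. This gives property 2, with $B=2\varepsilon e^{K+2\varepsilon}>0$ on $\Gamma$. So all coefficients of $Z_k$ are positive for large $k$. By Pringsheim's theorem, the series converges along each positive ray up to $\Gamma_k=\{x\ge0:u_k(x)=1\}$.

*Exactness.* Let $m\in(0,\infty)^d$. Minimize
$$\log Z_k(x)-\sum_im_i\log x_i$$
over the positive points on or below $\Gamma_k$. The function tends to $+\infty$ when a coordinate tends to $0$, so a minimum exists. On $\Gamma_k$ the inward radial derivative is $-\infty$, so the minimum is attained at an interior point $x$. The mean of $Z_k$ at $x$ is $m$.

By (2), the point $w=w_k(x)$ satisfies $(1-w_\#)m=\alpha w$. Thus $w=m/(\alpha+m_\#)$, and $x=X_k(w)$ and $Z_k(x)=\zeta_k(w)$ are rational functions of $m$. ∎

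## 6 Approximating Log-linear Models

### 6.1 Any Number of Properties

The central result is Theorem 8.

**Theorem 8.** *Let $Z$ be a partition series in $d$ variables with $c_0>0$ and $c_{\mathbf e_i}>0$ for all $i$. There are $r>0$ and closed-form series with coefficients $c^{(k)}_a$ such that*
$$\sum_a|c^{(k)}_a-c_a|\,r^{a_\#}\longrightarrow0 .$$
*In particular $Z$ is approximable at every $x\in(0,r]^d$, uniformly in $x$.*

*Proof.* The idea is to choose $u$ linear in the mean. The hypothesis of Proposition 7 then reduces to a problem in one complex variable.

*Normalization.* For a small rational $\sigma>0$, replace $x_i$ by $\sigma c_0x_i/c_{\mathbf e_i}$. Then $\log Z=\log c_0+\sigma\bar K$, where $\bar K\to x_\#$ locally uniformly on $\mathbb C^d$ as $\sigma\to0$. Put
$$y=\mu/\sigma,\qquad u=y_\#,\qquad v_i=x_i\partial_iu .$$
The ratios $y_i/x_i$ and $v_i/x_i$ tend to $1$ locally uniformly. Let $R$ be large and $\gamma$ small, as specified below. If $\sigma$ is small enough, then (4) holds and $y$ is a coordinate system on $\|y\|\le R$. On this polydisc $v=y+g(y)$, where $g$, its first derivatives, and the functions $v_i/y_i-1$ and $x_i/y_i-1$ are bounded by $\gamma$.

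We apply Proposition 7 with $\alpha=20\sigma$ and with $\sigma\varepsilon$ in place of $\varepsilon$. Formula (5) becomes
$$w=\frac{\tau y+\varepsilon v}{20\tau+(\tau y+\varepsilon v)_\#}.$$

*The set $W$.* Let $S$ be the closed sector $|\arg t|\le3\pi/10$, $|t|\le3$. Put
$$P(t)=21t-t^3+\varepsilon,\qquad \psi(t)=\frac{t-t^3+\varepsilon}{P(t)} .$$
On $S\setminus\{0\}$ we have $\operatorname{Re}(P/t)\ge12+\varepsilon/(2|t|)$. Hence $|P(t)|\asymp|t|+\varepsilon$ on $S$, with absolute constants.

We have $\psi=F/(20+F)$ with $F(t)=1-t^2+\varepsilon/t$, and
$$F(t)-F(t')=(t'-t)\,\frac{tt'(t+t')+\varepsilon}{tt'} .$$
The argument of $tt'(t+t')$ is at most $9\pi/10$ in absolute value, and $F$ has a simple pole at $0$. So $\psi$ is injective on a neighbourhood of $S$, and $\psi(S)$ is a closed Jordan region.

For a large absolute constant $C_0$ put
$$W=\{w:\|w\|\le C_0,\ w_\#\in\psi(S)\}.$$
This set is polynomially convex. It is contractible, since it deforms linearly onto the set of its points with equal coordinates.

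*A scalar equation.* Write $\tau=zt$ with $z$ near $1$, and consider three conditions:
$$y_\#=1-\tau^2,\tag{6}$$
$$(\tau y+\varepsilon v)_\#=z(t-t^3+\varepsilon),\tag{7}$$
$$(1-z)\big(\varepsilon+z(1+z)t^3\big)=\varepsilon\big(\tau^2-g_\#(y)\big).\tag{8}$$
The left side of (7) is $(\tau+\varepsilon)y_\#+\varepsilon g_\#$. Direct expansion shows that any two of the conditions imply the third, provided $\tau+\varepsilon\ne0$. When (7) holds, the denominator of $w$ is $zP(t)$ and $w_\#=\psi(t)$.

Fix a small absolute $\delta>0$ such that, for $|z-1|\le\delta$ and $t\in S$,
$$|zt+\varepsilon|\ge c(|t|+\varepsilon),\qquad |\varepsilon+z(1+z)t^3|\ge c(\varepsilon+|t|^3),$$
and such that $\tau/z\in S$ whenever $|\arg\tau|\le\pi/4$ and $|\tau|\le2$. With $c$ halved, the inequalities persist for $t$ in a neighbourhood of $S$.

The right side of (8) is at most $C(\gamma+\varepsilon^{2/3})(\varepsilon+|t|^3)$ in modulus. For small $\gamma$ and $\varepsilon$, Rouché's theorem therefore gives exactly one solution of (8) with $|z-1|<\delta$. This remains true if $t$ and $y$ depend holomorphically on $z$ within the stated ranges.

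*The inclusion $w(Y_0)\subset W$.* Given $(y,\tau)\in Y_0$, put $t=\tau/z$ and solve (8). Since (6) holds, so does (7). Hence
$$\tau y+\varepsilon v=zP(t)\,w.\tag{9}$$
So $w$ is holomorphic near $Y_0$, it is bounded on $Y_0$ by an absolute constant, and $w_\#\in\psi(S)$. This fixes $C_0$.

*The extension of $h$.* For $w$ near $W$ put $t=\psi^{-1}(w_\#)$. For each $z$, equation (9) reads
$$y=\frac{zP(t)\,w-\varepsilon g(y)}{zt+\varepsilon}.$$
For a sufficiently large absolute $R$ and small $\gamma$, the right side is a contraction of $\|y\|\le R$. Insert its fixed point into (8) and solve for $z$.

This defines $y$ and $\tau$ as holomorphic functions of $w$ near $W$. Summing the coordinates of (9) gives (7), so (6) holds. By uniqueness, these functions continue the inverse of $w$ from a neighbourhood of $x=0$. The quotients
$$\frac{x_i}{w_i}=\frac{x_i}{y_i}\cdot\frac{zP(t)}{\tau+\varepsilon v_i/y_i}$$
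are holomorphic and have no zeros. As $W$ is contractible, they have logarithms near $W$. So (3) extends $h$ to a neighbourhood of $W$.

*Conclusion.* The constants $R$ and $\gamma$, and hence $\sigma$, do not depend on $\varepsilon$. Apply Proposition 7 and let $\varepsilon\to0$. Then $Z$ is a uniform limit of closed-form series on a fixed polydisc. Cauchy's estimates give the assertion on a smaller polydisc. ∎

The hypothesis holds, for example, for a program with $d$ optional constituents, each admissible on its own, whose combinations are restricted by arbitrary constraints. Corollary 9 needs no hypothesis, but concerns a weaker kind of convergence.

**Corollary 9.** *Every array $(c_a)_{a\in\mathbb N^d}$ of nonnegative weights is a coefficientwise limit of closed-form series.*

*Proof.* Truncate the array to finite support, increase $c_0$ and the $c_{\mathbf e_i}$ slightly, and apply Theorem 8. ∎

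### 6.2 A Single Property

For $d=1$ the obstructions of Section 4 are the only ones. Lemma 10 shows that a tail can be added without destroying injectivity.

**Lemma 10.** *Let $\mu$ be real, holomorphic and injective near the closed unit disc $\bar\Delta$, with $\mu'(1)>0$. Let either*

1. *$\varphi(x)=-\log(1-x)$, or*
2. *$\varphi(x)=x/\sqrt{1-x}$, and assume $\operatorname{Re}\mu(x)<\mu(1)$ on $\bar\Delta\setminus\{1\}$.*

*Then for all small $\varepsilon>0$, the function $\mu+\varepsilon\varphi$ is injective with nonvanishing derivative on $\bar\Delta\setminus\{1\}$.*

*Proof.* Write $f[x,x']$ for the divided difference, which is $f'(x)$ when $x=x'$. If the claim fails, there are sequences $\varepsilon\to0$ and $x,x'$ with
$$\varepsilon\varphi[x,x']=-\mu[x,x'].$$
The right side is bounded away from $0$. Passing to a subsequence and exchanging the points if necessary, we have $x\to1$ and $x'\to x_\infty$.

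Suppose $x_\infty=1$. Then $\varepsilon\varphi[x,x']\to-\mu'(1)<0$. In case 1 this is impossible because $\operatorname{Re}\varphi'>0$ on the disc. In case 2, with $\tau=\sqrt{1-x}$ and $\tau'=\sqrt{1-x'}$,
$$\varphi[x,x']=\frac{1+\tau\tau'}{\tau\tau'(\tau+\tau')}.$$
Its argument is at most $3\pi/4+o(1)$ in absolute value, which is again impossible.

Suppose $x_\infty\ne1$. Then $\mu(x_\infty)-\mu(1)=\lim\varepsilon\varphi(x)$ has nonnegative real part. This is excluded in case 2. In case 1 the limit is real. Since $\mu$ is real and injective, $x_\infty$ is then real. But $\mu$ increases on $[-1,1]$, a contradiction. ∎

**Theorem 11.** *Let $Z$ be a non-constant partition series in one variable, and let $x^0>0$ with $Z(x^0)<\infty$. Then $Z$ is approximable at $x^0$ if and only if, on the disc $|x|<x^0$, the series $Z$ has no zero and $xZ'(x)/Z(x)$ is injective.*

*Proof.* Necessity follows from Theorem 4. The mean map is non-constant and hence open, so injectivity off its critical points implies injectivity.

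For sufficiency we use repeatedly that the approximable distributions form a closed set. Decrease $x^0$ slightly and rescale. We may then assume that $x^0=1$ and that the hypotheses hold near $\bar\Delta$.

Multiply $Z$ by $\exp(\varepsilon\sum_{n\ge1}x^n/n^2)$. For small $\varepsilon$ this changes the distribution arbitrarily little. The new mean $\mu_1=\mu-\varepsilon\log(1-x)$ is injective on the open disc by Lemma 10. For $r<1$ and $|\theta|\le\pi$, concavity of the logarithm gives
$$\operatorname{Re}\mu_1(re^{\mathrm i\theta})-\mu_1(r)\le C\theta^2-\frac\varepsilon2\sin^2(\theta/2)\,\log\Big(1+\frac{4r}{(1-r)^2}\Big).$$
For $r$ close to $1$ this is negative whenever $\theta\ne0$. Replace $x$ by $rx$ and apply the maximum principle. We may thus assume in addition that $\operatorname{Re}\mu<\mu(1)$ on $\bar\Delta\setminus\{1\}$.

Now apply Proposition 7 with $u=x$, so that $\mathcal D=\bar\Delta$ and $\tau$ is a coordinate on $Y$. The mean of $\tilde Z$ is $\mu+\varepsilon x/\tau$. It has a simple pole at $\tau=0$. Together with Lemma 10, this shows that for small $\varepsilon$ it is injective near $Y_0$, as a map to the Riemann sphere. Its real part is bounded below on $Y_0\setminus\{\tau=0\}$.

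For large $\alpha$, therefore, $w$ is holomorphic and injective near $Y_0$. The set $W=w(Y_0)$ is a closed Jordan region and hence polynomially convex. The function $x/w$ is holomorphic and has no zero near $W$, so $h$ extends to a neighbourhood of $W$.

Hence $\tilde Z$ is approximable at every point of $(0,1)$, and so at $1$. Letting $\varepsilon\to0$ completes the proof. ∎

Consider, for example, three equally weighted proof trees in which a property occurs $0$, $1$ and $2$ times. Here $Z=1+x+x^2$, whose zeros have modulus $1$. Two distinct points have the same mean exactly when $(x+2)(x'+2)=3$. This has no solution in the disc of radius $2-\sqrt3$, while $\mu'$ vanishes at $\sqrt3-2$. So the model is approximable precisely for $x\le2-\sqrt3$.

## 7 Conclusion

We have shown that exact rational re-estimation is not confined to context-free models. There are explicit closed-form models beyond context-freeness. Moreover, closed-form models approximate, at small parameter values, every model in which the zero and unit count vectors occur. This is compatible with the counterexamples of Abney (1997) and Riezler (1997), which concern relative frequencies. Our estimators are other products of linear forms in the counts.

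The contrast with finite programs is already visible for one property. There the binomial models are the only ones with a rational estimator. With infinitely many proof trees, the limits of closed-form models are described by two analytic conditions, absence of zeros and injectivity of the mean.

Two questions remain open. For $d\ge2$ we have not determined the exact range of approximability, which lies between the bounds of Theorems 8 and 4. We also give no bound on the number of linear forms needed for a given accuracy. The approximation theorems are therefore statements about expressive power, and such bounds would be needed to turn them into efficient training methods.
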